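# The sampling cost of reconditioning multiscale matrix pencils

Claude

*Autonomous unpublished manuscript*

**Abstract.** A change of scale in the sampling points can turn an ill-conditioned matrix pencil into a well-conditioned one. We ask how much reconditioning can be guaranteed, and for how many samples, when the signal is a sum of $n$ undamped exponentials with arbitrary distinct frequencies and $n$ is large.

In Section 3 we keep the minimal $2n$ equidistant samples. At the best scale, the worst-case condition number of the Vandermonde factor is $\exp(n^{1/2+o(1)})$. Making it bounded with a single scale takes on the order of $n^2$ samples.

In Sections 4 and 5 we admit all pencils with entries $f(\tau+x+y)$, where $x$ and $y$ run through arbitrary finite sets. The worst-case number of samples needed for bounded conditioning is then $n\exp((\log n)^{1/2+o(1)})$. The upper bound is attained by a random scheme of scales and shifts that depends only on $n$ and the frequency gap, and that succeeds with high probability for each fixed signal. The lower bound holds even if the scheme is tailored to the frequencies. It relies on Raghavan's bound in Freiman's theorem.

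Section 6 carries the results over to cosine, sine and Chebyshev sums, and Section 7 gives an explicit example.

## 1 Introduction

The method of de Prony recovers the parameters of

$$f(t)=\sum_{i=1}^n\alpha_i\,e(\phi_it),\qquad e(x):=\exp(2\pi{\rm i}x),\quad \alpha_i\in\mathbb C\setminus\{0\},\quad \phi_i\in\mathbb R, \tag{1}$$

from $2n$ equidistant samples. In the matrix pencil form [1], the frequencies come from a generalized eigenvalue problem for two Hankel matrices. Its sensitivity is governed by a Vandermonde factor that these matrices share.

Cuyt and Lee [2, 3] equip such pencils with a selectable scale and shift, for exponentials and for many other building blocks (see also [4]). One stated benefit is reconditioning. In their three-term sinc example a new scale lowers a condition number from about $10^7$ to about $10^3$. This raises a question which, to our knowledge, has not been studied: *can scales and shifts recondition every problem (1), and at what cost in samples as $n$ grows?*

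The available guarantees are of three kinds.

- The analyses of decimation in [5, 6] treat $n$ as a constant.
- A random scale separates the nodes by about $n^{-2}$, as in the work of Giesbrecht, Labahn and Lee [7]. For $2n$ samples this gives the bound $\exp(O(n\log n))$. Together with Moitra's estimate [8] it gives bounded conditioning from $O(n^2)$ samples.
- Huang and Kakade [9] index the pencil by independent random points and use $O((n\log n)^2)$ samples.

So the best sample counts known to us for a well-conditioned pencil, valid for all frequency sets, are quadratic in $n$.

We show that the correct count is $n\exp((\log n)^{1/2+o(1)})$. It is almost linear, but it exceeds $n(\log n)^C$ for every $C$. The excess is a price of the pencil structure itself. Our hard instances have integer frequencies below $n^2$, and compressed sensing recovers these stably from $n(\log n)^{O(1)}$ unstructured samples [10]. For the minimal $2n$ samples we improve $\exp(O(n\log n))$ to $\exp(O(\sqrt n\log n))$ and show that the exponent $1/2$ is optimal.

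Several ideas come from other areas. Theorem 1 parallels the results of Konyagin, Ruzsa and Schlag [11] on the discrepancy of the best dilate of a finite set. Independent random nodes were studied in [12]. Lemma 1 adapts the technique of adding one random kernel vector at a time, known from linear hashing over finite fields [13, 14]; see also [15]. The hard frequency set is the arithmetic Kakeya set of Green and Ruzsa [16], and such sets were recently used against linear hashing in [17]. Lemma 3 is in the spirit of the polynomial growth arguments in [18].

## 2 Exponential fitting

### 2.1 Pencils on a sumset

We call the frequencies $\gamma$-separated if $|\phi_i-\phi_j|\ge\gamma>0$ for $i\ne j$. For finite sets $R,S\subset\mathbb R$ with at least $n$ elements each, let

$$V_R:=\big(e(\phi_ix)\big)_{x\in R,\ 1\le i\le n},\qquad H^\tau_{R,S}:=\big(f(\tau+x+y)\big)_{x\in R,\ y\in S}.$$

With $A={\rm diag}(\alpha_i)$ and $\Lambda_\tau={\rm diag}(e(\phi_i\tau))$ we have

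$$H^\tau_{R,S}=V_R\,A\,\Lambda_\tau\,V_S^T. \tag{2}$$

If $V_R$ and $V_S$ have rank $n$, the pencil $(H^\tau_{R,S},H^0_{R,S})$ delivers the values $e(\phi_i\tau)$. Each of its two matrices takes $|R+S|$ samples. The pencil of [3] has $R=S=\{0,\sigma,\ldots,(n-1)\sigma\}$, where we absorb the basic sampling step in the real scale $\sigma$. We then write $V_n$ for $V_R$.

Singular values are denoted by $s_1\ge s_2\ge\ldots$ and we put $\kappa=s_1/s_n$. By (2),

$$\min_i|\alpha_i|\,s_n(V_R)s_n(V_S)\le s_n(H^0_{R,S})\le\max_i|\alpha_i|\,s_n(V_R)s_1(V_S),$$

so it suffices to study the factors.

Let $N(n)$ be the least number such that every set of $n$ distinct real frequencies admits $R,S$ with

$$|R+S|\le N(n),\qquad\kappa(V_R)\le2,\qquad\kappa(V_S)\le2.$$

Throughout, $n$ is sufficiently large, and $c,C$ are positive absolute constants that may change between statements. Norms are Euclidean or spectral unless indicated. The distance from $x$ to $\mathbb Z$ is $\|x\|_{\mathbb T}$.

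### 2.2 Two estimates

For $\gamma$-separated frequencies, any vector $a\in\mathbb C^n$ and any interval $I$, Montgomery and Vaughan [19] proved that

$$\Big|\int_I\Big|\sum_i a_ie(\phi_it)\Big|^2dt-|I|\,\|a\|^2\Big|\le\|a\|^2/\gamma. \tag{3}$$

An interval of length $y\ge1/3$ is covered by at most $3y$ unit intervals. So if $x$ is uniformly distributed on such an interval, then

$$\Pr(\|x\|_{\mathbb T}<\delta)\le6\delta. \tag{4}$$

## 3 One scale

### 3.1 The minimal number of samples

Since $\sqrt n\le\|V_n\|\le n$, only the norm of the inverse matters. We take it to be infinite if $V_n$ is singular.

**Theorem 1.**

(a) *If the frequencies are $\gamma$-separated and $\sigma$ is uniform on $[0,1/\gamma]$, then $\|V_n^{-1}\|\le\exp(C\sqrt n\log n)$ with probability at least $1/2$.*

(b) *There are $n$ distinct frequencies in $\{1,\ldots,n^3\}$ such that $\|V_n^{-1}\|\ge\exp(c\sqrt{n/\log n})$ for every real $\sigma$.*

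*Proof.* Let $z_i=e(\phi_i\sigma)$, $P(z)=\prod_i(z-z_i)$ and $\omega_k=\sum_iz_i^k$. The rows of $V_n^{-1}$ hold the coefficients of the Lagrange polynomials $L_i(z)=\prod_{j\ne i}(z-z_j)/(z_i-z_j)$. For $|z|<1$,

$$\log|P(z)|=-\Re\sum_{k\ge1}\overline{\omega_k}\,z^k/k. \tag{5}$$

(a) Put $\rho=1-1/(3n^3)$ and $\Sigma=\sum_k|\omega_k|\rho^k/k$. By (3), $\mathbb E|\omega_k|^2\le2n$. Hence $\Sigma\le4\sqrt{2n}\log(3n^3)$ with probability at least $3/4$. By (4), also with probability at least $3/4$,

$$\|(\phi_i-\phi_j)\sigma\|_{\mathbb T}\ge1/(12n^2),\qquad i\ne j. \tag{6}$$

Assume both events. Then $|z_i-z_j|\ge1/(3n^2)=n(1-\rho)$, so that $|\rho z_i-z_j|\le(1+1/n)|z_i-z_j|$. For $|z|=1$ we have $|\rho z-z_j|^2=(1-\rho)^2+\rho|z-z_j|^2$. With (5) this gives

$$\prod_{j\ne i}|z-z_j|\le\frac{2\exp(\Sigma)}{1-\rho},\qquad\prod_{j\ne i}|z_i-z_j|\ge\frac{\exp(-\Sigma)}{3(1-\rho)}.$$

Therefore

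$$\max_{|z|=1}|L_i(z)|\le6\exp(2\Sigma), \tag{7}$$

and Parseval's identity bounds the rows of $V_n^{-1}$ by the same quantity.

(b) Let $\nu=\lceil5\log_2n\rceil$. Lemma 4 in the appendix provides frequencies with

$$\sum_{k=1}^{2\nu}(\Re\,\omega_k)^2\ge n\nu/200\qquad\text{for all }\sigma\in\mathbb R. \tag{8}$$

Now take $\rho=1-1/n$. By (5) and (8), the mean of $(\log|P|)^2$ over $|z|=\rho$ is $\frac12\sum_k|\omega_k|^2\rho^{2k}/k^2\ge cn/\log n$.

Write $P(z)=z^n-\sum_{j<n}b_jz^j$. Then $V_n^Tb=(z_i^n)_i$, and so

$$|P(z)|\le1+n\|V_n^{-1}\|,\qquad|z|\le1. \tag{9}$$

The numbers $1/P'(z_i)$ are entries of $V_n^{-1}$. From the partial fractions of $1/P$ we get

$$1/|P(z)|\le n\|V_n^{-1}\|\big/\min_i|z-z_i|. \tag{10}$$

Thus $\big|\log|P|\big|\le\log\|V_n^{-1}\|+O(\log n)$ on $|z|=\rho$, and (b) follows. $\Box$

### 3.2 Oversampling

Let $R=\{0,\sigma,\ldots,(N-1)\sigma\}$ with $N\ge n$. For nodes that are $\delta$-separated modulo 1 and $N>1/\delta+1$, Moitra [8] shows that $\kappa(V_R)^2\le(N+1/\delta-1)/(N-1/\delta-1)$. So under (6), $N=24n^2$ gives $\kappa(V_R)\le2$.

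This order cannot be improved. Let $b=\lfloor n/2\rfloor$ and let the frequencies include $0,1,\ldots,b-1$ and $b,2b,\ldots,b^2$. Every integer $1\le d\le b^2$ is a difference of two of them. By Dirichlet's theorem, one such $d$ has $\|d\sigma\|_{\mathbb T}\le b^{-2}$. Two columns of $V_R$ then differ entrywise by at most $2\pi N/b^2$. Hence $\kappa(V_R)\ge b^2/(\sqrt2\pi N)$ for every $\sigma$, and $\kappa(V_R)\le2$ forces $N\ge b^2/9$.

## 4 Several scales and shifts

A random set $R$ is well conditioned but has a large sumset, while a progression has a small sumset but may be ill conditioned. We combine the two. A structured set first brings the largest singular value under control. A few random shifts of it then take care of the smallest one.

### 4.1 Scale and shift scheme

Let $\bar u$ be the least power of 2 with $2^{4\bar u^2}\ge n^2$, so that $\bar u=\Theta(\sqrt{\log n})$. Let $u_0$ be the least power of 2 with $u_0^2\ge\bar u$. Fix a prime $p$ with $n2^{4\bar u^2}\le p\le2n2^{4\bar u^2}$. Then

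$$p\ge n^3,\qquad\log_2p<8\bar u^2.$$

We form a list $q_1,\ldots,q_r$ in stages $u=\bar u,\bar u/2,\ldots,u_0$. Stage $u$ contributes $3u$ entries, each equal to $2^u$. So $3\bar u\le r<6\bar u$, and

$$\Pi:=\prod_jq_j=2^{4\bar u^2-u_0^2},\qquad n\le M:=p/\Pi\le2n2^{4\bar u}.$$

Put $\Gamma=24\cdot5^r2^{20\bar u}$ and $J=\lceil60\,\Gamma\log n\rceil$. Choose, independently and uniformly,

$$\sigma\in\Big[\frac1{\gamma p},\frac2{\gamma p}\Big],\qquad v_1,\ldots,v_r\in\mathbb Z_p,\qquad\tau_1,\ldots,\tau_J\in[0,10/\gamma].$$

The scheme is

$$\mathcal B:=\Big\{t\in\mathbb Z:\ |t|<p/2,\ \ \|tv_j/p\|_{\mathbb T}\le\frac1{2q_j}\ \text{ for all }j\Big\},\qquad R:=\bigcup_{k=1}^J(\tau_k+\sigma\mathcal B). \tag{11}$$

The union is disjoint almost surely, and $R\subset[-1/\gamma,11/\gamma]$. So the observation window has the length of a constant multiple of $1/\gamma$. The set $\mathcal B$ is a Bohr set, a finite relative of the quasicrystals used for sampling in [20].

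### 4.2 Conditioning

**Theorem 2.** *For each fixed set of $n$ $\gamma$-separated real frequencies, the set (11) satisfies*

$$|R+R|\le n\exp(C\sqrt{\log n}),\qquad\tfrac12|R|\le s_n(V_R)^2\le s_1(V_R)^2\le\tfrac32|R|$$

*with probability $1-o(1)$ as $n\to\infty$, uniformly in $\gamma$ and the frequencies.*

*Proof.* *Size.* By averaging, some translate of the box $\prod_j[0,1/(2q_j)]$ in the $r$-torus contains $(tv_j/p)_j$ for at least $2^{-r}M$ residues $t$. Taking differences gives $|\mathcal B|\ge2^{-r}M$.

An element $t$ of $\mathcal B+\mathcal B$ has $|t|<p$ and $\|tv_j/p\|_{\mathbb T}\le1/q_j$ for all $j$. For fixed $t\ne0$ this has probability at most $3^r/\Pi$. Hence $\mathbb E|\mathcal B+\mathcal B|\le3^{r+1}M$. With probability $1-o(1)$ we therefore have $|\mathcal B+\mathcal B|\le4^rM$, and then

$$|R+R|\le J^2\,4^rM=n\exp(O(\bar u)).$$

*Rounding.* For $i\ne j$, the number $|\phi_i-\phi_j|\sigma$ is uniform on an interval $[y,2y]$ with $y\ge1/p$. If $y<1/3$, it stays at distance at least $1/p$ from $\mathbb Z$. Otherwise (4) applies. So, except with probability $3n^2/p\le3/n$, the $\phi_i\sigma$ are $1/p$-separated modulo 1. Fix such a $\sigma$ and write

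$$p\phi_i\sigma=a_i+\eta_i,\qquad a_i\in\mathbb Z,\quad-1/2\le\eta_i<1/2.$$

The $a_i$ form a set $\mathcal A$ of $n$ distinct residues modulo $p$.

*Load.* On $\mathbb Z_p$ define $F_0=1_{\mathcal A}$ and

$$F_j(x)=\sum_{l=0}^{q_j-1}F_{j-1}(x-lv_j),\qquad j=1,\ldots,r. \tag{12}$$

Stage $u$ enlarges the support by a factor of at most $2^{3u^2}$. Since $n/p\le2^{-4\bar u^2}$, the support has density at most $2^{-4u^2}$ at the start of stage $u$.

Bound the function at that moment by its maximum times the indicator of its support. Apply Lemma 1 of the appendix with $u=2^{-i}\bar u$ and $k=3+2i$, so that $2^ku^2=8\bar u^2>\log_2p$. The stage multiplies the maximum by at most $4^{uk}$, except with probability $12u2^{-u}$. These probabilities sum to $o(1)$, and $\sum_{i\ge0}2^{1-i}(3+2i)=20$. So with probability $1-o(1)$,

$$\max F_r\le2^{20\bar u}. \tag{13}$$

*Largest singular value.* Let $\mu$ be the distribution of $\sum_jl_jv_j$ for independent uniform $l_j\in\{0,\ldots,q_j-1\}$. Then $1_{\mathcal A}*\mu=F_r/\Pi$. Write $\hat g(t)=\sum_xg(x)e(xt/p)$. The function $\hat\mu$ is a product of normalized Dirichlet kernels, and $|\hat\mu|\ge(2/\pi)^r$ on $\mathcal B$.

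For $g$ supported on $\mathcal A$, the Cauchy–Schwarz inequality gives $|g*\mu|^2\le(|g|^2*\mu)(1_{\mathcal A}*\mu)$. By Parseval's identity and (13),

$$\sum_{t\in\mathcal B}|\hat g(t)|^2\le(\pi/2)^{2r}p\,\|g*\mu\|^2\le(\pi/2)^{2r}2^{20\bar u}M\,\|g\|^2.$$

This bounds the norm of the matrix $(e(a_it/p))_{t\in\mathcal B,\,i}$. To undo the rounding, expand

$$e(\phi_i\sigma t)=\sum_{k\ge0}\frac{(2\pi{\rm i})^k}{k!}\,(t/p)^k\,e(a_it/p)\,\eta_i^k.$$

As $|t/p|,|\eta_i|\le1/2$, the norm grows by at most a factor $\exp(\pi/2)$. Hence

$$\|V_{\sigma\mathcal B}\|^2\le24(\pi/2)^{2r}2^{20\bar u}M\le\Gamma|\mathcal B|. \tag{14}$$

*Shifts.* Fix $\sigma$ and the $v_j$ such that (14) holds. The matrices

$$G_k=V_{\tau_k+\sigma\mathcal B}^*V_{\tau_k+\sigma\mathcal B}/|\mathcal B|$$

are independent and positive semidefinite. They have norm at most $\Gamma$, because $V_{\tau+\sigma\mathcal B}=V_{\sigma\mathcal B}\Lambda_\tau$. Applying (3) to each row shows that the eigenvalues of $\mathbb EG_k$ lie in $[0.9,1.1]$.

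We use the matrix Chernoff inequality [21]. Consider a sum of independent positive semidefinite $n\times n$ matrices of norm at most $\Gamma$, whose mean has its spectrum in $[a,b]$, and let $0<\delta<1$. The spectrum of the sum lies in $[(1-\delta)a,(1+\delta)b]$, except with probability $2n\exp(-\delta^2a/(3\Gamma))$.

Take $\delta=1/3$, $a=0.9J$ and $b=1.1J$. Then $V_R^*V_R/|R|=J^{-1}\sum_kG_k$ has its spectrum in $[1/2,3/2]$, except with probability $2/n$. $\Box$

The resulting pencil is insensitive to noise, with a constant that does not depend on $n$.

**Corollary 1.** *Let $R$ satisfy the singular value bounds of Theorem 2, and let $\alpha=\min_i|\alpha_i|$. Let $\tilde H^0,\tilde H^\tau$ be the matrices $H^0_{R,R},H^\tau_{R,R}$, filled with samples that have errors of at most $\varepsilon\le\alpha/8$. Let $Q_1,Q_2$ hold the $n$ dominant left and right singular vectors of $\tilde H^0$.*

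*Then the eigenvalues of $(Q_1^*\tilde H^\tau Q_2,\,Q_1^*\tilde H^0Q_2)$ lie in the discs of radius $16\varepsilon/\alpha$ around the $e(\phi_i\tau)$. A connected component formed by $k$ discs contains $k$ eigenvalues.*

*Proof.* The error matrices have norm at most $|R|\varepsilon$, so $\|(I-Q_1Q_1^*)H^0_{R,R}\|\le2|R|\varepsilon$. By (2),

$$\|(I-Q_1Q_1^*)V_R\|^2\le8|R|\varepsilon^2/\alpha^2\le|R|/8.$$

Hence $X=Q_1^*V_R$ has $s_n(X)^2\ge|R|/4$, and likewise $Y=V_R^TQ_2$. Multiply the pencil by $(XA)^{-1}$ on the left and by $Y^{-1}$ on the right. It becomes $(\Lambda_\tau+E_1,I+E_0)$ with $\|E_0\|,\|E_1\|\le4\varepsilon/\alpha\le1/2$. So

$$\|(I+E_0)^{-1}(\Lambda_\tau+E_1)-\Lambda_\tau\|\le16\varepsilon/\alpha.$$

The Bauer–Fike theorem and the continuity of eigenvalues finish the proof. $\Box$

### 4.3 A variant on a multiscale grid

At a slightly higher cost the Bohr set can be replaced by an ordinary grid.

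**Corollary 2.** *Theorem 2 remains true, with $n\exp(C\sqrt{\log n}\,\log\log n)$ as the bound on $|R+R|$, for a random set of the form*

$$R=\{\tau_k+j_0\sigma_0+\cdots+j_r\sigma_r:\ 1\le k\le J',\ 0\le j_i<N_i\},\qquad r=O(\sqrt{\log n}).$$

*Proof.* The lattice in $\mathbb R^{r+1}$ generated by $(1,v_1/p,\ldots,v_r/p)$ and the last $r$ unit vectors has covolume 1. Consider the box $|x_0|\le(p-1)/2$, $|x_j|\le1/(2q_j)$. Its lattice points correspond bijectively to $\mathcal B$ through their first coordinate.

By Minkowski's second theorem, its successive minima $\lambda_i$ satisfy $\prod_i\lambda_i\le2^{r+2}/M$. Let $b_0,\ldots,b_r$ be independent lattice vectors that attain them. The integer combinations $\sum_ij_ib_i$ with $0\le j_i\le1/((r+1)\lambda_i)$ lie in the box. They give a grid $\mathcal B'\subset\mathcal B$ with $|\mathcal B'|\ge M\exp(-O(r\log r))$.

The first inequality in (14) now yields $\|V_{\sigma\mathcal B'}\|^2\le\Gamma'|\mathcal B'|$ with $\Gamma'=\exp(O(r\log r))$. Repeat the last step of the proof of Theorem 2 with $J'=\lceil60\,\Gamma'\log n\rceil$ shifts. $\Box$

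## 5 A lower bound for all sumset pencils

### 5.1 Few scales and few shifts

A *convex progression* of dimension $r\ge1$ is a set $\mathcal P=\psi(\mathcal Q\cap\mathbb Z^r)$. Here $\mathcal Q\subset\mathbb R^r$ is a convex body symmetric about the origin, and $\psi:\mathbb Z^r\to\mathbb R$ is a homomorphism. Every grid with $r$ scales and an odd number of points along each scale is a translate of such a set. We denote

$$Z:=n^{1/(40\log\log n)}.$$

**Theorem 3.** *There are $n$ distinct frequencies in $\{1,\ldots,n^2\}$ with the following property. Let $X\subset\mathbb R$ be covered by $J$ translates of a convex progression $\mathcal P$ of dimension $r$, where*

$$(100J\log^2n)^r\max(|\mathcal P|,n)\le nZ. \tag{15}$$

*Then there is a sum $h(t)=\sum_ic_ie(\phi_it)$ with*

$$\sum_i|c_i|=1,\qquad|h(t)|\le\exp(-Z)\quad\text{for all }t\in X. \tag{16}$$

*Proof.* Take the frequencies of Lemma 2 in the appendix. For each integer $1\le d\le D$ they contain an arithmetic progression of length $\ell$ and difference $d$, where $2nZ\le D\le n^2$ and $\ell\ge8Z^3+1$.

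The $l$-fold sumset of $\mathcal P$ satisfies $|l\mathcal P|\le(2l+1)^r|\mathcal P|$. Indeed, take a maximal set of points $y\in l\mathcal Q\cap\mathbb Z^r$ for which the bodies $y+\mathcal Q/2$ are disjoint. By volume it has at most $(2l+1)^r$ elements. By maximality the sets $y+(\mathcal Q\cap\mathbb Z^r)$ cover $l\mathcal Q\cap\mathbb Z^r$.

Let $k=\lceil\log_2D\rceil\le3\log n$. From (15) we get $|(4k^2J)\mathcal P|\le nZ\le D/2$. So Lemma 3 gives an integer $1\le d<D$ with $|e(dx)-1|\le1/J$ on $\mathcal P$.

Write $X\subset\bigcup_{j=1}^J(\tau_j+\mathcal P)$. The $J$ points $e(d\tau_j)$ leave a gap of angle at least $2\pi/J$ on the unit circle. Its midpoint $w$ is at distance at least $2/J$ from each of them. Hence $|e(dt)-w|\ge1/J$ on $X$.

Let $a,a+d,\ldots,a+(\ell-1)d$ be frequencies and put

$$h(t)=e(at)\Big(\frac{e(dt)+w}2\Big)^{\ell-1}.$$

The moduli of its coefficients sum to 1. For $|z|=1$ we have $|z+w|^2=4-|z-w|^2$. So $|h|\le\exp(-(\ell-1)/(8J^2))$ on $X$. Since (15) implies $J\le Z$, this is at most $\exp(-Z)$. $\Box$

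By (16), the samples of $f$ and $f+h$ on $X$ are practically identical. No processing of those samples can recover the coefficients stably, even when the frequencies are known.

### 5.2 Arbitrary sets

To pass to arbitrary $R$ and $S$ we use Freiman's theorem in the form proved by Raghavan [22, Theorem 1.4], specialized to $\mathbb R$:

> If $X\subset\mathbb R$ is finite and $|X+X|\le K|X|$, then $X$ is covered by at most $\exp(\beta)$ translates of a convex progression of dimension at most $\beta$ and size at most $\exp(\beta)|X|$, where $\beta=O(\log(3K)\log\log(3K))$.

**Theorem 4.** *There is an absolute constant $c_1>0$ such that the following holds for the frequencies of Theorem 3. If $|R|,|S|\ge n$ and*

$$|R+S|\le nK,\qquad K:=\exp\Big(\frac{c_1\sqrt{\log n}}{(\log\log n)^{3/2}}\Big),$$

*then some $h$ satisfies (16) on $X=R+S$. Moreover $\kappa(V_R),\kappa(V_S)\ge\exp(Z)/\sqrt n$.*

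*Proof.* Since $|R+S|\le K|S|$, Ruzsa's covering lemma gives $R\subset\mathcal T+S-S$ with $|\mathcal T|\le K$. Since $|R+S|\le K|R|$, the Plünnecke–Ruzsa inequality gives $|4S-2S|\le K^6|R|\le K^7n$. Both tools are in [23]. As $X+X\subset2\mathcal T+4S-2S$, we find

$$|X+X|\le K^9n\le K^9|X|.$$

Freiman's theorem therefore applies with $\beta=Cc_1\sqrt{\log n/\log\log n}$. The left-hand side of (15) is at most

$$\big(100\exp(\beta)\log^2n\big)^\beta\exp(\beta)Kn\le n\exp(2\beta^2).$$

This is at most $nZ$ when $c_1$ is small, and Theorem 3 provides $h$.

Fix $y\in S$. The vector $c'=(c_ie(\phi_iy))_i$ has $\|c'\|\ge n^{-1/2}$ and $\|V_Rc'\|\le\sqrt{|R|}\exp(-Z)$. Also $s_1(V_R)\ge\sqrt{|R|}$. This proves the bound for $R$, and the one for $S$ follows by symmetry. $\Box$

The samples of the shifted matrix are included on replacing $R$ by $R\cup(\tau+R)$. Theorems 2 and 4 together answer our question.

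**Corollary 3.** *For all sufficiently large $n$,*

$$n\exp\Big(\frac{c\sqrt{\log n}}{(\log\log n)^{3/2}}\Big)\le N(n)\le n\exp\big(C\sqrt{\log n}\big).$$

*The same bounds hold if the threshold 2 in the definition of $N(n)$ is replaced by any fixed positive power of $n$.*

Theorem 3 does not use [22]. If one uses the older bound $\beta=O(\log^{3+o(1)}(2K))$ of Sanders and Konyagin [18] instead, the proof of Theorem 4 gives $N(n)\ge n\exp((\log n)^{1/6-o(1)})$.

## 6 Trigonometric and polynomial functions

Let the $2n$ numbers $\pm\phi_i$ be $\gamma$-separated, and put

$$W_R=\big(\cos(2\pi\phi_ix)\big)_{x\in R,\,i},\qquad U_R=\big(\sin(2\pi\phi_ix)\big)_{x\in R,\,i},\qquad L_\tau={\rm diag}\big(\cos(2\pi\phi_i\tau)\big).$$

The factorizations in [3, Theorems 1 and 2] extend to arbitrary index sets by the addition formulas. For a cosine sum and a sine sum with coefficients $\alpha_i$ they read, respectively,

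$$\Big(\tfrac14\sum_{\pm,\pm}f(\tau\pm x\pm y)\Big)_{x,y}=W_RAL_\tau W_S^T,\qquad\Big(\tfrac14\sum_{\pm,\pm}f(x\pm y\pm\tau)\Big)_{x,y}=U_RAL_\tau W_S^T.$$

The number of samples is now governed by $|\pm R\pm S|$, where $\pm R=R\cup(-R)$. The square factors $W_n$ and $U_n$ of [3] belong to the sets $\{0,\ldots,(n-1)\sigma\}$ and $\{\sigma,\ldots,n\sigma\}$.

**Theorem 5.**

(a) *Theorem 1(a) holds for $W_n$ and $U_n$. Theorem 1(b) holds for $W_n$, which is a factor of both pencils.*

(b) *Let $R$ be the set (11), built for $2n$ frequencies. With probability $1-o(1)$ we have $\kappa(W_R),\kappa(U_R)\le\sqrt3$ and $|\pm R\pm R|\le n\exp(C\sqrt{\log n})$.*

(c) *For the frequencies of Theorem 3, the conditions $|R|,|S|\ge n$ and $|\pm R\pm S|\le nK/2$ imply $s_n(W_R),s_n(U_R)\le\sqrt{n|R|}\exp(-Z)$.*

*Proof.* (a) Let $y=z+1/z$ and $y_j=z_j+\bar z_j$. The rows of $W_n^{-1}$ and $U_n^{-1}$ hold the cosine and sine coefficients, respectively, of

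$$g_i(z)=\prod_{j\ne i}\frac{y-y_j}{y_i-y_j}\qquad\text{and}\qquad g_i(z)\,\frac{z-1/z}{z_i-\bar z_i}.$$

Let $\tilde L_i$ be the Lagrange polynomial of $z_i$ among the $2n$ nodes $z_j,\bar z_j$. On the unit circle,

$$|g_i(z)|=|z_i-\bar z_i|\,|\tilde L_i(z)|/|z-\bar z_i|.$$

Since $\tilde L_i(\bar z_i)=0$, Bernstein's inequality bounds both functions by $4n\max|\tilde L_i|$. Now apply (7) to the $2n$ nodes.

For the lower bound let $\tilde P(z)=z^n\prod_j(y-y_j)$. Its zeros have power sums $2\Re\,\omega_k$. By (8), the mean of $(\log|\tilde P|)^2$ on $|z|=1-1/n$ is at least $cn/\log n$.

Expanding $\prod_j(y-y_j)$ in cosines gives $|\tilde P|\le2+2n\|W_n^{-1}\|$ on the unit disc, as in (9). The numbers $2/\prod_{j\ne i}(y_i-y_j)$ are entries of $W_n^{-1}$, and $|y-y_i|\ge n^{-2}$ on $|z|=1-1/n$. Partial fractions in $y$ then give $1/|\tilde P|\le2n^3\|W_n^{-1}\|$ there. We conclude as in Theorem 1(b).

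(b) Each of $\sqrt2W_R$ and $\sqrt2U_R$ is the matrix $V_R$ of the frequencies $\pm\phi_i$, multiplied by a matrix with orthonormal columns. Since $\mathcal B=-\mathcal B$, we also have $|\pm R\pm R|\le4J^2|\mathcal B+\mathcal B|$.

(c) Apply Theorem 4 to $\pm R$ and $\pm S\cup\{0\}$. Their sumset has at most $nK$ elements and contains $\pm R$. So the even and odd parts of $h$ are at most $\exp(-Z)$ in modulus on $R$. Hence $\|W_Rc\|,\|U_Rc\|\le\sqrt{|R|}\exp(-Z)$, while $\|c\|\ge n^{-1/2}$. $\Box$

Because $T_m(\cos2\pi t)=\cos(2\pi mt)$, Theorem 5 covers sums of Chebyshev polynomials of distinct positive degrees, with $\gamma=1$. The sample count in (b) does not depend on the degrees, and the hard instances have integer frequencies.

## 7 An illustration

With integer scales on a fixed sampling grid, explicit hard instances are easy to give. Let $p\equiv1\pmod4$ be prime with Legendre symbol $\chi$. Take the $n=(p-1)/2$ quadratic residues as frequencies, and let $\sigma=j/p$ with $p\nmid j$.

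The nodes are the $e(a/p)$, where $a$ runs either through all residues or through all nonresidues. The classical identities

$$\sum_{a=1}^{p-1}\log|1-e(a/p)|=\log p,\qquad\sum_{a=1}^{p-1}\chi(a)\log|1-e(a/p)|=-\sqrt p\,L(1,\chi)$$

give $|P(1)|=\sqrt p\exp(\pm\frac12\sqrt p\,L(1,\chi))$. We use (9) for one sign, and (10) with $|1-z_i|\ge4/p$ for the other. For every $j$ this yields

$$\|V_n^{-1}\|\ge p^{-5/2}\exp\big(\tfrac12\sqrt p\,L(1,\chi)\big).$$

For infinitely many such primes, $L(1,\chi)\ge c\log\log p$ [24]. For these, no integer scale achieves less than $\exp(c\sqrt n\log\log n)$.

## 8 Conclusion

The table collects the worst case over all sets of $n$ distinct real frequencies, with the best scheme of each type.

| scheme | # samples | $\kappa(V_R)$ | source |
|---|---|---|---|
| one scale, square pencil | $2n$ | $\exp(n^{1/2+o(1)})$ | Theorem 1 |
| one scale, oversampled | $\Theta(n^2)$, necessary and sufficient | $\le2$ | Section 3.2 |
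| any sumset pencil | $\le n\exp\big(c\sqrt{\log n}/(\log\log n)^{3/2}\big)$ | $\ge\exp(n^{c/\log\log n})$ | Theorem 4 |
| several scales and shifts | $\le n\exp(C\sqrt{\log n})$ | $\le\sqrt3$ | Theorem 2 |

The results are asymptotic, and the constants in (11) are too large for practical use. The powers of $\log n$ in Theorem 1 and of $\log\log n$ in Corollary 3 remain undetermined. Damped exponentials and the Gaussian and gamma pencils of [3] are not covered.

## Appendix

The first lemma controls one stage of the recursion (12). A point can only become heavily loaded by inheriting a heavy load or by collecting two lighter ones, and the second event is quadratically rare.

**Lemma 1.** *Let $u\ge4$ be an integer and let $p>q=2^u$ be prime. Let $F_0$ be the indicator of a subset of $\mathbb Z_p$ of density at most $2^{-4u^2}$. Define $F_1,\ldots,F_{3u}$ by (12), with all $q_j=q$ and independent uniform $v_j$. If $k\ge0$ is an integer with $2^ku^2>\log_2p$, then $\max F_{3u}\le4^{uk}$ with probability at least $1-12u/q$.*

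*Proof.* For $j,m\ge0$ put

$$b_{j,m}=\sum_{0\le i<m}\binom jiq^i,\qquad E_{j,m}=\{x:F_j(x)>b_{j,m}\},\qquad d_{j,m}=q^2|E_{j,m}|/p.$$

Then $b_{j,m}=b_{j-1,m}+qb_{j-1,m-1}$ for $j,m\ge1$. With $w_j=q^{j+2}2^{-4u^2}$, consider the statement

$$d_{j,m}\le w_j^{2^m}\qquad\text{for all }m\ge0. \tag{17}$$

The case $m=0$ always holds, because $E_{j,0}$ is the support of $F_j$. Statement (17) holds for $j=0$, because $E_{0,m}$ is empty for $m\ge1$.

Fix $v_1,\ldots,v_{j-1}$ such that (17) holds for $j-1$, and let $m\ge1$. If $x\in E_{j,m}$, then either one of the points $x-lv_j$ lies in $E_{j-1,m}$, or the points for two different $l$ lie in $E_{j-1,m-1}$. Otherwise the sum (12) would be at most $b_{j-1,m}+qb_{j-1,m-1}$.

For uniform $(x,v_j)$ and $l\ne l'$, the points $x-lv_j$ and $x-l'v_j$ are independent and uniform. Therefore

$$\mathbb E\,d_{j,m}\le q\,d_{j-1,m}+d_{j-1,m-1}^2\le2q\,w_{j-1}^{2^m}=2q^{1-2^m}w_j^{2^m}.$$

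By Markov's inequality, (17) fails for $j$ with conditional probability at most $\sum_{m\ge1}2q^{1-2^m}\le4/q$. So it holds for $j=3u$ with probability at least $1-12u/q$.

In that case $w_{3u}=2^{2u-u^2}\le2^{-u^2/2}$ gives $d_{3u,k+1}\le2^{-2^ku^2}<1/p$. Thus $E_{3u,k+1}$ is empty, and

$$\max F_{3u}\le b_{3u,k+1}\le(1+3uq)^k\le4^{uk}.\qquad\Box$$

Next comes the construction of [16], with the parameters that we need.

**Lemma 2.** *There are integers $\ell\ge8Z^3+1$ and $2nZ\le D\le n^2$, and a set of $n$ integers in $[1,n^2]$ that contains an $\ell$-term progression of difference $d$ for every $1\le d\le D$.*

*Proof.* Let $D$ be the product of the first $m$ odd primes, with $m$ maximal subject to $0.81^mD\le n$. By the prime number theorem, $m\sim\log n/\log\log n$, so $Z\le1.03^m$. The next prime is $O(m\log m)$, so maximality gives $D\ge1.2^mn\ge2nZ$. Put $\ell=\lfloor1.1^m\rfloor$. Then $\ell\ge8Z^3+1$ and $\ell D\le n^2$.

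Choose $a_d\in[1,D]$ with $a_d\equiv d^2\pmod D$. Consider the integers $a_d+jd\in[1,\ell D]$ for $1\le d\le D$ and $0\le j<\ell$. We have

$$4(a_d+jd)\equiv(2d+j)^2-j^2\pmod D.$$

So for fixed $j$ they occupy at most $\prod_{p\mid D}(p+1)/2\le(2/3)^mD$ residue classes. Their total number is at most $\ell^2(2/3)^mD\le0.81^mD\le n$. Complete them arbitrarily to a set of $n$ integers in $[1,n^2]$. $\Box$

The third lemma is a form of Dirichlet's theorem for slowly growing sets.

**Lemma 3.** *Let $\mathcal P\subset\mathbb R$ be finite with $0\in\mathcal P$. Let $D\ge2$ and $J\ge1$ be integers, and put $k=\lceil\log_2D\rceil$. If the $4k^2J$-fold sumset of $\mathcal P$ has at most $D/2$ elements, then some integer $1\le d<D$ satisfies $|e(dx)-1|\le1/J$ for all $x\in\mathcal P$.*

*Proof.* Since $(1+1/(4J))^{4kJ}\ge2^k\ge D$, there is $0\le j<4kJ$ such that $Y=j\mathcal P$ satisfies $|Y+\mathcal P|\le(1+1/(4J))|Y|$. For $x\in\mathcal P$, the symmetric difference of $Y$ and $Y+x$ then has at most $|Y|/(2J)$ elements. So the uniform distribution $\mu$ on $Y$, with $\hat\mu(d)=\sum_y\mu(y)e(dy)$, satisfies

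$$|\hat\mu(d)|\,|e(dx)-1|\le1/(2J).$$

If the conclusion fails, then $|\hat\mu(d)|<1/2$ for $0<|d|<D$. The $k$-fold convolution $\mu_k$ of $\mu$ is supported on at most $D/2$ points. The Fejér kernel is nonnegative and equals $D$ at the origin. Hence

$$2\le D\sum_y\mu_k(y)^2\le\sum_{|d|<D}\Big(1-\frac{|d|}D\Big)|\hat\mu(d)|^{2k}\le1+D4^{-k}<2,$$

which is a contradiction. $\Box$

It remains to supply the frequencies for Theorem 1(b).

**Lemma 4.** *There are $n$ distinct frequencies in $\{1,\ldots,n^3\}$ that satisfy (8), where $\nu=\lceil5\log_2n\rceil$.*

*Proof.* Draw the $\phi_i$ independently and uniformly. They are distinct with probability at least $1-1/n$. Fix $\sigma$ and let $m_k=\mathbb E\cos(2\pi k\phi_1\sigma)$. We show that

$$\Pr\Big(\sum_{k\le2\nu}(\Re\,\omega_k)^2\le n\nu/100\Big)\le2n^{-5}. \tag{18}$$

Suppose that $|m_k|\ge n^{-1/4}$ for some $1\le k\le2\nu$. By Hoeffding's inequality, $|\Re\,\omega_k|\ge n^{3/4}/2$ except with probability $2\exp(-\sqrt n/8)$. This gives (18).

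Otherwise consider the vector $\xi=(\cos(2\pi k\phi_1\sigma))_{k=1}^\nu$. Its covariance matrix has entries $(m_{k+l}+m_{|k-l|})/2-m_km_l$. It differs from $I/2$ entrywise by at most $2n^{-1/4}$, so its eigenvalues are at least $1/4$.

Let $\varphi$ be the characteristic function of $\xi$, let $s=\sqrt n/10$, and let $g$ be a standard Gaussian vector in $\mathbb R^\nu$. The vector $\zeta=(\Re\,\omega_k)_{k\le\nu}$ is a sum of $n$ independent copies of $\xi$. Hence

$$\Pr(\|\zeta\|^2\le\nu s^2)\le\exp(\nu/2)\,\mathbb E\exp\big(-\|\zeta\|^2/(2s^2)\big)\le\exp(\nu/2)\,\mathbb E_g|\varphi(g/s)|^n.$$

Let $\xi'$ be an independent copy of $\xi$. If $\|g\|_1\le s$, then $|\langle g,\xi-\xi'\rangle|/s\le2$. From $\cos x\le1-x^2/4$ on $[-2,2]$ we get

$$|\varphi(g/s)|^2=\mathbb E\cos\big(\langle g,\xi-\xi'\rangle/s\big)\le1-\|g\|^2/(8s^2).$$

So $|\varphi(g/s)|^n\le\exp(-6.25\|g\|^2)$, and the expectation of the right-hand side is $13.5^{-\nu/2}$. Moreover, $\Pr(\|g\|_1>s)\le2\nu\exp(-s^2/(2\nu^2))$. Since $\exp(1)/13.5<1/4$ and $2^{-\nu}\le n^{-5}$, we obtain (18) again.

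Apply (18) to the $n^4$ scales $\sigma=j/n^4$ in $[0,1)$. With positive probability the frequencies are distinct and none of these events occurs. Each $\omega_k$ with $k\le2\nu$ has period 1 in $\sigma$, and changes by at most $4\pi\nu$ between neighbouring scales. This gives (8) for all real $\sigma$. $\Box$
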